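\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\bn}{\mathbf n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\co}{co}

\title{Topological entropy of interconnected time-varying systems:\\
the high-dimensional worst case up to a universal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonlinear time-varying interconnections whose Jacobian blocks are bounded, in given local norms, by a Metzler matrix $A$.
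Yang and Liberzon bounded their topological entropy by the total dimension times the positive part of the spectral abscissa of $A$.
We study instead the infimum $H$ of $\sum_i n_id_i$, where the $n_i$ are the subsystem dimensions, over all $d\ge0$ for which $A-\diag(d)$ has nonpositive spectral abscissa.
This quantity never exceeds their bound and can be smaller by an arbitrarily large factor.
Under their hypotheses, we prove a bound that is at most theirs and at most $(\log 8)H\le2.08H$.
The entropy is at most $H$ if the local norms embed isometrically in $L_1$, as Euclidean norms do, or if the Jacobian is equicontinuous.
Conversely, for every $A$, when all dimensions are multiplied by $N\to\infty$, suitably chosen norms and systems have entropy at least $NH-o(N)$.
Thus $H$ determines the high-dimensional worst case, over all local norms, within the factor $\log8$.
\end{abstract}

\section{Introduction}\label{sec:intro}
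Topological entropy measures how fast the number of trajectories that can be told apart at a fixed precision grows with time.
It originates with Adler, Konheim and McAndrew \cite{AKM}, and we use the metric formulation of Bowen \cite{Bowen}.
In control theory, it is tied to the data rate needed to observe a system through a digital channel \cite{LM,KMP}.

The classical upper bounds linearize the dynamics and estimate the growth of singular values.
Versions based on Lyapunov functions were given by Boichenko and Leonov \cite{BL} and, for time-varying systems, by Pogromsky and Matveev \cite{PM}.
Kawan, Matveev and Pogromsky \cite{KMP} showed that, under suitable assumptions, this method is exact for the related notion of restoration entropy.
These works concern compact invariant sets and use the full Jacobian.

For a large interconnection, one would rather use a few numbers for each subsystem and link.
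Matveev et al.\ \cite{MPPF} developed a small-gain method for discrete-time networks, based on storage functions for the linearized subsystems.
In continuous time, Liberzon \cite{Lib} bounded entropy through bounds on the Jacobian blocks, with a separate analysis of cascades of two subsystems.
Switched interconnections, including a finer treatment of uncoupled blocks, were studied in \cite{YLH}.
The work closest to ours is that of Yang and Liberzon \cite{YL}.
For a nonlinear time-varying system of dimension $n$ with Metzler comparison matrix $A$, their main theorem \cite[Th.~2]{YL} states that
\begin{equation}\label{eq:YL}
 h\le n\,\alpha(A)_+ .
\end{equation}
It allows arbitrary local norms, and needs neither bounded trajectories nor a modulus of continuity for the Jacobian that is uniform in time.
However, it charges the largest growth rate in the network to every state variable.

The aim of this paper is to find how much entropy the hypotheses of \eqref{eq:YL} actually permit.
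Our answer is expressed through
\begin{equation}\label{eq:H}
 H(A,\bn):=\inf\Big\{\sum_{i=1}^m n_id_i:\ d\ge0,\ \alpha(A-\diag(d))\le0\Big\},
\end{equation}
where $\bn=(n_1,\dots,n_m)$ lists the subsystem dimensions.
Requiring all $d_i$ to be equal gives the right-hand side of \eqref{eq:YL}.

Section~\ref{sec:pre} fixes the setting.
In Section~\ref{sec:gen}, we bound the entropy of a general system by the average trace of a bounded, equicontinuous, positive semidefinite majorant of the symmetric part of its Jacobian.

In Section~\ref{sec:inter}, we prove, under exactly the hypotheses of \eqref{eq:YL}, a bound that is at most $\min\{n\alpha(A)_+,(\log8)H\}$.
We prove $h\le H$ when the local norms embed isometrically in $L_1$ or the Jacobian is equicontinuous.

In Section~\ref{sec:opt}, we show that $H$ is asymptotically attained for every $A$, when the dimensions grow proportionally and the local norms may be chosen.
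For irreducible $A$, we also decide when \eqref{eq:YL} is sharp in this sense.
Section~\ref{sec:eg} contains examples, Section~\ref{sec:proof} and the appendix contain the proofs, and Section~\ref{sec:end} states what remains open.

\emph{Notations:}
We write $a_+=\max\{a,0\}$, and $\alpha(M)$ for the spectral abscissa of $M$.
The order $\le$ on vectors and matrices is entrywise, and $\preceq$ is the semidefinite order.
The matrix of ones is $\mathbf 1$, the cardinality of a set $E$ is $|E|$, and logarithms are natural.

\section{Preliminaries}\label{sec:pre}
We study
\begin{equation}\label{eq:sys}
 \dot x=f(t,x),\qquad x\in\R^n,\quad t\ge t_0,
\end{equation}
under the standing assumptions of \cite{YL}.
The system is forward complete and $f$ is $C^1$ in $x$.
Both $f$ and $J:=\partial f/\partial x$ are piecewise continuous in $t$, locally uniformly in $x$.

\subsection{Entropy definition}
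Fix a compact set $K$ with nonempty interior.
Let $\X$ be the set of solutions with $x(t_0)\in K$, and let $K_t:=\{x(t):x\in\X\}$.
A subset of $\X$ is \emph{$(T,\varepsilon)$-spanning} if each solution in $\X$ stays at distance less than $\varepsilon$ from one of its members throughout $[t_0,t_0+T]$.
With $S(T,\varepsilon)$ the least cardinality of such a subset, the entropy is
\[
 h=h(f,t_0,K):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log S(T,\varepsilon).
\]
It does not depend on the norm, and $h(f,t_0,K)=h(f,t_1,K_{t_1})$ for $t_1\ge t_0$ \cite[Lemma~1]{YL}.

We call a matrix function $G(t,x)$ \emph{equicontinuous} if, for some $t_1\ge t_0$,
\[
 \sup\{\|G(t,v)-G(t,v')\|:\ t\ge t_1,\ v,v'\in\co K_t,\ |v-v'|\le\varepsilon\}\to0
 \quad\text{as }\varepsilon\searrow0 .
\]
The standing assumptions do not make $J$ equicontinuous.

\subsection{Comparison matrices}
Split the state as $x=(x_1,\dots,x_m)$ with $x_i\in\R^{n_i}$, and give $\R^{n_i}$ a \emph{local norm} $|\cdot|_i$.
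Let $\|\cdot\|_{ij}$ be the operator norm from $|\cdot|_j$ to $|\cdot|_i$.
Let $\mu_i(M)=\lim_{t\searrow0}(\|I+tM\|_{ii}-1)/t$ be the matrix measure, and let $J_{ij}=\partial f_i/\partial x_j$.
We call $A=[a_{ij}]\in\R^{m\times m}$ a \emph{comparison matrix} if
\begin{equation}\label{eq:comp}
 a_{ii}\ge\limsup_{t\to\infty}\max_{v\in\co K_t}\mu_i(J_{ii}(t,v)),\qquad
 a_{ij}\ge\limsup_{t\to\infty}\max_{v\in\co K_t}\|J_{ij}(t,v)\|_{ij}\quad(i\ne j).
\end{equation}
This is the hypothesis of \eqref{eq:YL}.
Such a matrix is Metzler, that is, its off-diagonal entries are nonnegative.
Every Metzler matrix $M$ satisfies the Collatz--Wielandt formula
\begin{equation}\label{eq:CW}
 \alpha(M)=\inf_{r>0}\max_i\,(Mr)_i/r_i .
\end{equation}

Write $[y]:=(|y_1|_1,\dots,|y_m|_m)$.
The next statement is \cite[Lemma~4]{YL}, which extends \cite[Prop.~1]{AM}, applied from the initial time $s$ to \eqref{eq:sys} or to its variational equation.

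\begin{lem}\label{lem:sep}
Let $A$ be a comparison matrix and $\eta>0$.
There is $t_1\ge t_0$ such that
\[
 [y(t)]\le e^{(A+\eta\mathbf 1)(t-s)}[y(s)]\qquad(t\ge s\ge t_1)
\]
whenever $y$ is the difference of two solutions in $\X$, or solves $\dot y=J(t,x(t))y$ for some $x\in\X$.
\end{lem}

\section{Entropy of general time-varying systems}\label{sec:gen}
We begin with a bound that uses no decomposition of the state.
It is proved in Section~\ref{ssec:gen}.

\begin{thm}\label{thm:gen}
Let $G(t,v)\succeq0$, defined for $t\ge t_1$ and $v\in\co K_t$, be symmetric, Borel measurable, bounded and equicontinuous.
If $\frac12(J+J^\top)\preceq G$ on this set, then
\[
 h\le\limsup_{T\to\infty}\ \sup_{x\in\X}\ \frac1T\int_{t_1}^{t_1+T}\tr G(t,x(t))\,dt .
\]
\end{thm}

Other inner products are covered by a linear change of coordinates.
Constant multiples of $I$ give the upper bound of \cite[Th.~1]{YL} for such norms.
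When the positive part of $\frac12(J+J^\top)$ is itself bounded and equicontinuous, taking it as $G$ gives an estimate of the classical type \cite{BL,PM}.
The point of Theorem~\ref{thm:gen} is that regularity is required only of the majorant.

\section{Entropy of interconnected systems}\label{sec:inter}
We first give two other descriptions of \eqref{eq:H}, proved in Appendix~\ref{apx:dual}.

\begin{prop}\label{prop:dual}
For every Metzler matrix $A$,
\begin{equation}\label{eq:dual}
 H(A,\bn)=\inf_{r>0}\sum_i n_i\Big(\frac{(Ar)_i}{r_i}\Big)_+
 =\max_{k\in\R^m,\ 0\le k\le\bn}\ \inf_{r>0}\sum_i k_i\frac{(Ar)_i}{r_i}.
\end{equation}
The first objective is convex in $(\log r_1,\dots,\log r_m)$.
\end{prop}

The inner infimum on the right is the functional in the Donsker--Varadhan formula for the principal eigenvalue \cite{DV}.
Its maximum over $k\ge0$ with $\sum_ik_i\le n$ is $n\alpha(A)_+$.
So $H$ arises from \eqref{eq:YL} by imposing one dimension constraint for each subsystem.

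Below, $C$ ranges over the strongly connected components of the graph of $A$.
We write $M_C$ for the principal submatrix of $M$ on $C$, and $n_C:=\sum_{i\in C}n_i$.
An \emph{$L_1$-norm} is a norm that is a pointwise limit of finite sums $v\mapsto\sum_l|u_l^\top v|$, or equivalently, one that embeds isometrically in $L_1$.
Examples are inner-product norms, weighted $p$-norms with $1\le p\le2$, and all norms in dimensions one and two \cite{Bolker}.
Our main upper bound is proved in Section~\ref{ssec:inter}.

\begin{thm}\label{thm:upper}
Let $A$ be a comparison matrix for \eqref{eq:sys}.
\begin{enumerate}[(a)]
\item For arbitrary local norms,
\begin{equation}\label{eq:upper}
 h\le\inf_{d\ge0}\Big\{\sum_C n_C\,\alpha\big((A-\diag(d))_C\big)_+ +(\log8)\sum_i n_id_i\Big\}.
\end{equation}
The right-hand side is at most $\sum_Cn_C\,\alpha(A_C)_+\le n\,\alpha(A)_+$, and at most $(\log8)H(A,\bn)$.
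\item If all local norms are $L_1$-norms, or if $J$ is equicontinuous, then
\[
 h\le H(A,\bn).
\]
\end{enumerate}
\end{thm}

Part (b) covers every network of scalar subsystems, which is the setting of \cite[Prop.~1]{YL}.
With arbitrary local norms, it covers linear time-varying systems, and time-invariant systems for which $\bigcup_tK_t$ is bounded.

For a cascade, all components are single nodes, and $d=0$ in \eqref{eq:upper} gives the following.

\begin{cor}\label{cor:cascade}
If $A$ is triangular, then $h\le\sum_in_i(a_{ii})_+$ for arbitrary local norms.
\end{cor}

The linear system $\dot x_i=a_{ii}x_i$ attains this bound in every dimension.
The cascade bound of \cite[Remark~4]{YL} is $n\max_i(a_{ii})_+$.

\section{Optimality of the upper bounds}\label{sec:opt}
Let $\bar h(A,\bn)$ be the supremum of $h$ over all local norms, systems and initial sets with dimensions $\bn$ and comparison matrix $A$.
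This is the best bound that can be stated in terms of $A$ and $\bn$ alone.
The results of this section are proved in Section~\ref{ssec:lower}.

\begin{thm}\label{thm:lower}
For every Metzler matrix $A$ and every $\bn$,
\[
 H(A,\bn)\le\liminf_{N\to\infty}\frac{\bar h(A,N\bn)}N
 \le\sup_{N\ge1}\frac{\bar h(A,N\bn)}N\le(\log8)\,H(A,\bn).
\]
The first inequality is realized by systems that are piecewise constant in $t$, smooth in $x$, and satisfy $\mu_i(J_{ii})\le a_{ii}$ and $\|J_{ij}\|_{ij}\le a_{ij}$ $(i\ne j)$ everywhere.
\end{thm}

Consider any bound that depends only on $(A,\bn)$, holds for all local norms, and is multiplied by $N$ when $\bn$ is, as \eqref{eq:YL} and \eqref{eq:upper} are.
By Theorem~\ref{thm:lower}, it is at least $H$.
It therefore cannot improve on \eqref{eq:upper} by more than the factor $\log8$, for any network.

\begin{cor}\label{cor:balanced}
Let $A$ be irreducible with $\alpha(A)>0$.
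Let $v,w>0$ be right and left eigenvectors for $\alpha(A)$, with $w^\top v=1$.
If $n_i=nv_iw_i$ for all $i$, then $\bar h(A,N\bn)/N\to n\alpha(A)$.
Otherwise $\sup_N\bar h(A,N\bn)/N<n\alpha(A)$.
\end{cor}

\begin{rmk}
The lower bound uses large dimensions and specially built polyhedral norms, and it provides no equicontinuity of $J$.
We do not claim that $H$ is attained in a fixed dimension, or within the two classes of Theorem~\ref{thm:upper}(b), beyond the case of cascades.
\end{rmk}

\section{Numerical illustration}\label{sec:eg}
\begin{eg}
Take a chain of $m\ge2$ scalar subsystems with $a_{11}=1$, $a_{ii}=-3$ for $i\ge2$, and $a_{i,i\pm1}=1$.
Since $\alpha(A)\ge1$, the bound \eqref{eq:YL} is at least $m$.
With $r_i=\zeta^i$ and $\zeta=(3-\sqrt5)/2$, only the first term in \eqref{eq:dual} is positive.
Hence $h\le1+\zeta<1.39$ for every $m$.
The system $\dot x=Ax$ has entropy at least $1$.
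\end{eg}

\begin{eg}
For two subsystems with $a_{11},a_{22}\ge0$, formula \eqref{eq:dual} gives
\[
 H=n_1a_{11}+n_2a_{22}+2\sqrt{n_1n_2a_{12}a_{21}} .
\]
With zero diagonal, the factor $n_1+n_2$ in \eqref{eq:YL} thus becomes $2\sqrt{n_1n_2}$.
For the matrix $A=\left[\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right]$ of \cite[Example~3]{YL} and $n_1=n_2=N$, Corollary~\ref{cor:balanced} gives $\bar h\sim2\sqrt2N$.
This is twice the entropy of $\dot x=(A\otimes I_N)x$.
So $N$ times the sum of the unstable eigenvalues of $A$ is not a valid bound.
\end{eg}

\begin{eg}
For the forced Lorenz system of \cite[Example~4]{YL}, the largest eigenvalue of $\frac12(J+J^\top)$ is at most $\psi\approx17.50$ on the bounded convex enclosures used there.
This matrix has a negative definite $2\times2$ principal submatrix, so it has at most one positive eigenvalue.
Theorem~\ref{thm:gen}, with $G$ its positive part, gives the classical-type estimate $h\le\psi$.
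The best value reported in \cite{YL} is $52.50$.
\end{eg}

\section{Proofs of main results}\label{sec:proof}
We first reduce the upper bounds to a counting problem over one long time interval.
We then prove Theorems~\ref{thm:gen} and~\ref{thm:upper}, and finally construct the systems of Theorem~\ref{thm:lower}.

\subsection{Cells and pair sums}
Given a norm $\|\cdot\|$ on $\R^n$, call a finite nonempty set $E\subset\X$ an \emph{$\varepsilon$-cell at time $s$} if $\|x(s)-x'(s)\|\le\varepsilon$ for all $x,x'\in E$.

\begin{lem}\label{lem:cell}
Fix $\tau>0$, $c\ge1$ and $t_1\ge t_0$.
Assume that $\|x(t)-x'(t)\|\le c\|x(s)-x'(s)\|$ for $x,x'\in\X$ and $t_1\le s\le t\le s+\tau$.
Let $\lambda(s,x)$ be a real function.
Assume that, for all small $\varepsilon$, every $\varepsilon$-cell $E$ at any time $s\ge t_1$ contains an $\varepsilon$-cell $E'$ at time $s+\tau$ with $|E|\le e^{\lambda(s,x)}|E'|$ for all $x\in E$.
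Then
\[
 h\le\limsup_{k\to\infty}\ \sup_{x\in\X}\ \frac1{k\tau}\sum_{j=0}^{k-1}\lambda(t_1+j\tau,x).
\]
\end{lem}

\begin{proof}
Cover $K_{t_1}$ by $M_\varepsilon$ sets of diameter at most $\varepsilon$.
Let $E\subset\X$ be finite, with any two members more than $c\varepsilon$ apart at some time in $[t_1,t_1+k\tau]$.
It contains an $\varepsilon$-cell $E_0$ at time $t_1$ with $|E|\le M_\varepsilon|E_0|$.
The hypothesis gives $E_0\supset E_1\supset\dots\supset E_k$, where $E_j$ is an $\varepsilon$-cell at time $t_1+j\tau$.
Members of $E_k$ stay within $c\varepsilon$ of each other on the whole interval, so $E_k=\{x\}$ for some $x$.
Therefore $|E|\le M_\varepsilon\exp\sum_{j<k}\lambda(t_1+j\tau,x)$.
A set $E$ of largest cardinality is $(k\tau,2c\varepsilon)$-spanning from time $t_1$.
Since spanning numbers are nondecreasing in the horizon and $h=h(f,t_1,K_{t_1})$, the claim follows.
\end{proof}

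The next two lemmas concern finite families of points, with repetitions allowed.
They are proved in Appendices~\ref{apx:thin} and~\ref{apx:pair}.
The first is a standard averaging argument from covering theory (cf.\ \cite{RZ}).

\begin{lem}\label{lem:thin}
Let $(x^a)$ be a finite family in a normed space of dimension $k$.
\begin{enumerate}[(a)]
\item If its diameter is at most $\rho$ and $\rho'>0$, then some subfamily of diameter at most $\rho'$ contains at least the fraction $(1+\rho/\rho')^{-k}$ of its members.
\item If every subfamily of diameter at most $1$ has at most $M$ members, then $\sum_ae^{-\|x^a-v\|}\le c_kM$ for every $v$, where $c_k:=\sum_{j\ge0}(2j+3)^ke^{-j}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:pair}
Let $(x^a)$ be a finite family in $\R^n$.
In the sums below, $y=x^a-x^b$ and $(a,b)$ runs over all ordered pairs, including those with $a=b$.
\begin{enumerate}[(a)]
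\item If $G\succeq0$, then $\sum (y^\top Gy)\,e^{-y^\top y/2}\le(\tr G)\sum e^{-y^\top y/2}$.
\item If $\|y\|=\sum_jw_j|y_j|_j$ with $w>0$ and all $|\cdot|_j$ are $L_1$-norms, then $\sum w_i|y_i|_i\,e^{-\|y\|}\le n_i\sum e^{-\|y\|}$ for each $i$.
\end{enumerate}
\end{lem}

Pair sums of $e^{-\|y\|}$ as a measure of size, and their Fourier analysis in subspaces of $L_1$, come from the theory of magnitude and maximum diversity of Leinster and Meckes \cite{Leinster,Meckes}.
We follow these sums along the flow, which removes the need to linearize.

\subsection{Proof of Theorem~\ref{thm:gen}}\label{ssec:gen}
Use the Euclidean norm.
Since $G$ is bounded, we may increase $t_1$ so that equicontinuity holds from $t_1$ on.
Fix $\tau,\eta>0$ and $b$ with $G\preceq bI$.
Then the first assumption of Lemma~\ref{lem:cell} holds with $c=e^{b\tau}$.
Take $\varepsilon$ so small that $G(t,\cdot)$ varies by at most $\eta$ over distances $c\varepsilon$.

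Let $E$ be an $\varepsilon$-cell at time $s$, and let $E'\subset E$ be a largest $\varepsilon$-cell at time $s+\tau$.
Fix $z\in E$ and put $\bar G(t)=G(t,z(t))+\eta I$.
For $x,x'\in E$ and $t\in[s,s+\tau]$, the segment from $x(t)$ to $x'(t)$ lies in $\co K_t$ and within $c\varepsilon$ of $z(t)$.
Integrating $J$ along it shows that $y=(x-x')/\varepsilon$ satisfies $y^\top\dot y\le y^\top\bar Gy$.
By Lemma~\ref{lem:pair}(a), the sum $V=\sum_{x,x'\in E}e^{-y^\top y/2}$ satisfies $\dot V\ge-(\tr\bar G)V$ almost everywhere.

We have $V(s)\ge e^{-1/2}|E|^2$.
Since $e^{-u^2/2}\le e^{1/2-u}$, Lemma~\ref{lem:thin}(b) gives $V(s+\tau)\le e^{1/2}c_n|E||E'|$.
So Lemma~\ref{lem:cell} applies with
\[
 \lambda(s,z)=1+\log c_n+n\eta\tau+\int_s^{s+\tau}\tr G(t,z(t))\,dt .
\]
Let $\tau\to\infty$ and $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ssec:inter}
For part (a), we shrink a cell in one subsystem at a time.
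Let $U_i$ be the $m\times m$ identity matrix with its $i$th diagonal entry replaced by $1/3$.
A \emph{schedule} on $[0,\tau]$ is a possibly empty list of times $0\le s_1\le\dots\le s_l\le\tau$ with labels $i_1,\dots,i_l\in\{1,\dots,m\}$.
Let $\nu_i$ be the number of labels equal to $i$, and put
\[
 \Pi:=e^{A(\tau-s_l)}U_{i_l}e^{A(s_l-s_{l-1})}\cdots U_{i_1}e^{As_1}.
\]
For the empty schedule, $\Pi=e^{A\tau}$.

\begin{lem}\label{lem:sched}
For arbitrary local norms, every schedule and every $r>0$,
\begin{equation}\label{eq:sched}
 \tau h\le\sum_in_i\Big(\nu_i\log4+\log\Big(1+\frac{(\Pi r)_i}{r_i}\Big)\Big).
\end{equation}
\end{lem}

\begin{proof}
The right-hand side is continuous in $A$.
Replacing $A$ by $A+\eta\mathbf 1$, we may thus assume that Lemma~\ref{lem:sep} holds with $\eta=0$.
This also gives the first assumption of Lemma~\ref{lem:cell}.

Use the norm $\max_i|y_i|_i/r_i$.
An $\varepsilon$-cell at time $s$ is then a set whose vector of subsystem diameters is at most $\rho=\varepsilon r$.
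By Lemma~\ref{lem:sep}, such a bound remains valid if it evolves by $\dot\rho=A\rho$.
At time $s+s_j$, apply Lemma~\ref{lem:thin}(a) in subsystem $i=i_j$ to divide $\rho_i$ by $3$.
This keeps at least the fraction $4^{-n_i}$ of the solutions.
At time $s+\tau$ the bound is $\varepsilon\Pi r$.
Apply Lemma~\ref{lem:thin}(a) once in each subsystem to restore the bound $\varepsilon r$.
Lemma~\ref{lem:cell} now applies with $\lambda$ equal to the right-hand side of \eqref{eq:sched}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Fix $d\ge0$ and $\tau>0$.
Draw the times with label $i$ from independent Poisson processes of rates $3d_i/2$.
As a function of $\tau$, the mean $\Ex\Pi$ solves the linear equation with matrix $A+\sum_i\frac32d_i(U_i-I)=A-\diag(d)$.
Hence $\Ex\Pi=e^{(A-\diag(d))\tau}$.

Put $\beta_i=\alpha((A-\diag(d))_C)_+$ for $i\in C$.
The nonnegative matrix $\diag(e^{-\beta_i\tau})\,\Ex\Pi$ is block triangular after a permutation, and its diagonal blocks have spectral radius at most $1$.
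By \eqref{eq:CW}, there is a deterministic $r>0$ with $(\Ex\Pi\,r)_i\le2e^{\beta_i\tau}r_i$ for all $i$.
Taking expectations in \eqref{eq:sched} and using Jensen's inequality gives
\[
 h\le\sum_in_i\Big(d_i\log8+\frac{\log(1+2e^{\beta_i\tau})}{\tau}\Big).
\]
Letting $\tau\to\infty$ proves \eqref{eq:upper}.
The remaining claims follow by taking $d=0$, or $d$ feasible in \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Adding a small constant to the entries of a feasible $d$, it suffices to prove $h\le\sigma:=\sum_in_id_i$ when $d\ge0$ and $\alpha(A-\diag(d))<0$.
By \eqref{eq:CW} for the transpose, there are $w>0$ and $\eta>0$ with $w^\top(A+\eta\mathbf 1)\le w^\top\diag(d)$.
Use the norm $\|y\|=\sum_iw_i|y_i|_i$.
Every $y$ in Lemma~\ref{lem:sep} satisfies
\begin{equation}\label{eq:diss}
 \frac{d}{dt}\|y\|\le\sum_id_iw_i|y_i|_i\qquad\text{for almost all }t\ge t_1 .
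\end{equation}
So the first assumption of Lemma~\ref{lem:cell} holds with $c=\exp(\tau\max_id_i)$.
Let $E$ be an $\varepsilon$-cell at time $s$, and let $E'\subset E$ be a largest $\varepsilon$-cell at time $s+\tau$.
We show that, for small $\varepsilon$,
\begin{equation}\label{eq:goal}
 |E|\le e^22^nc_n\,e^{\sigma\tau}|E'| .
\end{equation}
Lemma~\ref{lem:cell} and $\tau\to\infty$ then finish the proof.

\emph{$L_1$-norms.}
Let $V=\sum_{x,x'\in E}e^{-\|x-x'\|/\varepsilon}$.
By \eqref{eq:diss} and Lemma~\ref{lem:pair}(b), $\dot V\ge-\sigma V$.
Also $V(s)\ge e^{-1}|E|^2$, and $V(s+\tau)\le c_n|E||E'|$ by Lemma~\ref{lem:thin}(b).
This gives \eqref{eq:goal}.

\emph{Equicontinuous Jacobian.}
Increase $t_1$ if necessary, and let $\varpi$ be the modulus of equicontinuity of $J$.
Fix $z\in E$, and let $\Phi(t)$ be the transition matrix from time $s$ of $\dot y=J(t,z(t))y$.
Put
\[
 V(t)=\int_{\R^n}e^{-\|v\|-\|\Phi(t)v\|}\,dv,\qquad
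 V_0=\int_{\R^n}e^{-\|v\|}\,dv=2^nV(s).
\]
Fix $t$ and $i$.
Let $p(y_i)$ be the integral of $\exp(-\|\Phi(t)^{-1}y\|-\sum_{j\ne i}w_j|y_j|_j)$ over the blocks other than $y_i$.
It is even, and it is log-concave because marginals of log-concave functions are log-concave \cite{Prekopa}.
It is therefore nonincreasing along rays, so
\[
 \theta^{n_i}\int e^{-\theta w_i|y_i|_i}p(y_i)\,dy_i=\int e^{-w_i|y_i|_i}p(y_i/\theta)\,dy_i
\]
is nondecreasing in $\theta$.
Differentiating at $\theta=1$ and substituting $y=\Phi(t)v$ gives
\[
 \int w_i|(\Phi(t)v)_i|_i\,e^{-\|v\|-\|\Phi(t)v\|}\,dv\le n_iV(t).
\]
With \eqref{eq:diss} and Fubini's theorem, this yields $\dot V\ge-\sigma V$.
Hence $V(s+\tau)\ge2^{-n}e^{-\sigma\tau}V_0$.

Write $\Phi=\Phi(s+\tau)$.
For $x\in E$, let $u_x$ and $u'_x$ be the values of $(x-z)/\varepsilon$ at times $s$ and $s+\tau$.
Then $\|u_x\|\le1$.
Variation of constants gives $\|u'_x-\Phi u_x\|\le\tau c^2\varpi(c\varepsilon)$, which is at most $1$ for small $\varepsilon$, uniformly in $s$ and $E$.
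Translating $v$ by $u_x$, we obtain
\[
 V(s+\tau)\le e^2\int e^{-\|v\|}e^{-\|\Phi v-u'_x\|}\,dv .
\]
Summing over $x\in E$ and using Lemma~\ref{lem:thin}(b) gives $|E|V(s+\tau)\le e^2c_n|E'|V_0$.
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:balanced}}\label{ssec:lower}
The construction sends the coordinates of a vector along many different closed walks in the network.
The local norms are chosen so that one round trip turns the $\infty$-norm of the vector into a multiple of its $1$-norm.
On a set built from an error-correcting code, a nonlinear map turns that $1$-norm back into an $\infty$-norm.
This last step loses a constant factor, which is negligible when the walks are long.

Call a vector field \emph{admissible} if it has the properties listed in Theorem~\ref{thm:lower} and is globally Lipschitz in $x$ on each time piece.
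The idle field $\dot x_i=a_{ii}x_i$ is admissible for all norms.
We now allow subsystems of dimension zero.

Call $\lambda\ge0$ \emph{attainable in dimensions $\bn$} if there are local norms with the following property.
For each $\rho>0$ there is $c(\rho)>0$ such that, for each $T>0$, some admissible field on $[0,T]$ has at least $c(\rho)e^{\lambda T}$ solutions starting in $[0,\rho]^n$, any two of which are at $\infty$-distance at least $1/2$ at some time.

Zero is attainable in all dimensions.
Attainable rates and their dimensions add: take the product system, and the maximum of the two norms in each subsystem.

\begin{lem}\label{lem:concat}
If $\lambda$ is attainable in dimensions $\bn$, then some admissible system has $h(f,0,[0,1]^n)\ge\lambda$.
\end{lem}

\begin{proof}
Suppose that $f$ is defined up to time $s_k$, where $s_1=0$.
The flow is a homeomorphism, so $K_{s_k}$ contains a translate of some cube $[0,\rho_k]^n$.
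Choose $T_k\ge1$ with $\log c(\rho_k)+\lambda T_k\ge(\lambda-1/k)(s_k+T_k)$.
Continue $f$ up to $s_{k+1}=s_k+T_k$ by the corresponding translated field.
In the $\infty$-norm, $\log S(s_{k+1},1/4)\ge(\lambda-1/k)s_{k+1}$ for all $k$.
\end{proof}

We need two combinatorial lemmas, proved in Appendices~\ref{apx:code} and~\ref{apx:walk}.
The first uses the Gilbert--Varshamov argument \cite{Gilbert}.
The second uses the change of measure behind the Donsker--Varadhan formula, together with the method of types.

\begin{lem}\label{lem:code}
For each $\eta\in(0,1)$ there are $\kappa>0$ and $R\ge2$ with the following property.
For all integers $\nu\ge1$ and $s\ge0$, there is a finite set $\mathcal C\subset[0,1]^\nu$ with $|\mathcal C|\ge R^{(1-\eta)\nu s}$ whose distinct points satisfy
\[
 \|z-z'\|_{\ell_\infty}\ge R^{-s},\qquad
 \|z-z'\|_{\ell_1}\ge\kappa\nu\,\|z-z'\|_{\ell_\infty}.
\]
\end{lem}

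For $\delta>0$, define $B=[b_{ij}]=I+\delta A+O(\delta^2)$ by
\[
 b_{ii}=e^{a_{ii}\delta},\qquad
 b_{ij}=a_{ij}\int_0^\delta e^{a_{ii}(\delta-t)+a_{jj}t}\,dt\quad(i\ne j).
\]
A \emph{walk} is a sequence of nodes $p=(p_0,\dots,p_l)$.
Its \emph{weight} is $\omega(p)=\prod_{j=1}^lb_{p_jp_{j-1}}$.

In the next two lemmas, $A$ is irreducible (or $1\times1$), $q>0$ is a probability vector, $\eta\in(0,1/3)$, and we assume that
\[
 \Lambda:=\inf_{r>0}\sum_iq_i(Ar)_i/r_i>0 .
\]

\begin{lem}\label{lem:walk}
There is $\delta>0$ such that, for all large $L$, some set $\Gamma$ of walks $\gamma=(\gamma_0,\dots,\gamma_L)$ with $\gamma_0=\gamma_L=1$ has the following properties.
\begin{enumerate}[(a)]
\item All its walks have the same weight $W$, and $|\Gamma|W\ge e^{(1-\eta)\Lambda L\delta}$.
\item For each $\gamma\in\Gamma$ and each $i$, at most $(1+\eta)q_iL-1$ indices $l<L$ satisfy $i\in\{\gamma_l,\gamma_{l+1}\}$.
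\end{enumerate}
\end{lem}

\begin{lem}\label{lem:key}
For some $M>0$, the rate $(1-3\eta)M\Lambda$ is attainable in dimensions $n_i\le(1+\eta)Mq_i$.
\end{lem}

\begin{proof}
Take $\kappa,R$ from Lemma~\ref{lem:code} and $\delta,L,\Gamma,W$ from Lemma~\ref{lem:walk}.
Put $M=L|\Gamma|$ and $g=\kappa|\Gamma|W$.
Since $\kappa$ and $\delta$ do not depend on $L$, we may take $L$ so large that
\begin{equation}\label{eq:g}
 \log g\ge(1-2\eta)\Lambda L\delta .
\end{equation}

\emph{Step 1: spaces and norms.}
For $0\le l\le L$, define a norm on $\R^\Gamma$ by
\[
 \|z\|_{(l)}=\sum_p\omega(p)\max\{|z_\gamma|:\ \gamma\in\Gamma,\ (\gamma_0,\dots,\gamma_l)=p\},
\]
where $p$ runs over the distinct initial segments $(\gamma_0,\dots,\gamma_l)$ of walks in $\Gamma$.
Thus $\|z\|_{(0)}=\|z\|_{\ell_\infty}$ and $\|z\|_{(L)}=W\|z\|_{\ell_1}$.

For $l<L$, let $\Gamma_{i,l}=\{\gamma\in\Gamma:i\in\{\gamma_l,\gamma_{l+1}\}\}$.
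Let $\Gamma_{1,L}=\Gamma$, and $\Gamma_{i,L}=\emptyset$ for $i\ne1$.
Subsystem $i$ consists of \emph{slots} $x_{i,l}\in\R^{\Gamma_{i,l}}\subset\R^\Gamma$ for $0\le l\le L$, and its norm is
\[
 |x_i|_i=\max_l\|x_{i,l}\|_{(l)} .
\]
By Lemma~\ref{lem:walk}(b), its dimension is at most $(1+\eta)Mq_i$.
Say that \emph{level $l$ holds} $z\in\R^\Gamma$ if, for all $i$ and $\gamma$, the coordinate $x_{i,l}(\gamma)$ equals $z_\gamma$ when $\gamma_l=i$ and is zero otherwise.

\emph{Step 2: transfers.}
For $j\ne i$, define a linear map $T_{ij}$ from subsystem $j$ to subsystem $i$.
It copies the coordinates $(l,\gamma)$ with $l<L$ and $(\gamma_l,\gamma_{l+1})=(j,i)$, and returns zero in all others.
Deleting coordinates does not increase the norms, so $\|T_{ij}\|_{ij}\le1$.
A \emph{transfer} runs the admissible field
\[
 \dot x_i=a_{ii}x_i+\sum_{j\ne i}a_{ij}T_{ij}x_j
\]
for time $\delta$.
Suppose that level $l<L$ holds $z$ beforehand.
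The coordinate $x_{\gamma_l,l}(\gamma)$ receives no input, so the definition of $B$ shows that afterwards
\begin{equation}\label{eq:after}
 x_{i,l}(\gamma)=b_{i\gamma_l}z_\gamma\qquad\text{whenever }\gamma_{l+1}=i .
\end{equation}

\emph{Step 3: overwrites.}
An \emph{overwrite} replaces one slot of a subsystem by a $1$-Lipschitz function of another slot of the same subsystem, and changes nothing else.
It is a locally uniform limit of admissible flows of arbitrarily short duration.

To see this, smooth the function by convolution at scale $\epsilon$, which keeps it $1$-Lipschitz.
The resulting overwrite map $F$ of subsystem $i$ is $1$-Lipschitz for $|\cdot|_i$, because this norm is a maximum over slots.
Hence
\[
 \dot x_i=a_{ii}x_i+\epsilon^{-2}(F(x_i)-x_i),
\]
with all other subsystems idle, has $\mu_i(J_{ii})\le a_{ii}$ and is admissible.
Run it for time $\epsilon$.
The other slots are multiplied by factors $1+O(\epsilon)$, while the overwritten slot relaxes to its target at a rate of order $\epsilon^{-2}$.
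Variation of constants gives the claimed convergence as $\epsilon\to0$.

\emph{Step 4: rounds.}
For $l<L$, define $S_{i,l}:\R^{\Gamma_{i,l}}\to\R^{\Gamma_{i,l+1}}$ by $(S_{i,l}y)_\gamma=y_\gamma/b_{i\gamma_l}$ if $\gamma_{l+1}=i$, and $(S_{i,l}y)_\gamma=0$ otherwise.
Appending $i$ to a walk $p=(p_0,\dots,p_l)$ multiplies its weight by $b_{ip_l}$.
Therefore
\[
 \|S_{i,l}y\|_{(l+1)}\le\|y\|_{(l)} .
\]
Let $\Psi$ be $1$-Lipschitz from $\|\cdot\|_{(L)}$ to $\|\cdot\|_{(0)}$.
A \emph{round} consists of three stages:
\begin{enumerate}[(i)]
\item perform a transfer;
\item for $l=L-1,\dots,0$ in this order, overwrite each $x_{i,l+1}$ by $S_{i,l}x_{i,l}$;
\item overwrite $x_{1,0}$ by $\Psi(x_{1,L})$, and $x_{i,0}$ by zero for $i\ne1$.
\end{enumerate}
Suppose that levels $0,\dots,L-1$ hold $z^0,\dots,z^{L-1}$.
By \eqref{eq:after}, after one round they hold $\Psi(z^{L-1}),z^0,\dots,z^{L-2}$.
After $L$ rounds they hold $\Psi(z^0),\dots,\Psi(z^{L-1})$.

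\emph{Step 5: counting.}
Let $\mathcal C\subset\R^\Gamma$ be a set from Lemma~\ref{lem:code} with $\nu=|\Gamma|$.
On any dilate of $\mathcal C$,
\[
 \|gz-gz'\|_{(0)}=\kappa|\Gamma|W\|z-z'\|_{\ell_\infty}\le\|z-z'\|_{(L)} .
\]
Real-valued Lipschitz functions extend with the same constant \cite{McShane}.
Applying this to each coordinate extends $z\mapsto gz$ from that dilate to a map $\Psi$ as in Step 4.

Given $\rho$ and $T$, let $k$ be the largest integer with $kL\delta<T$.
Assume first that $\rho g^k\ge1$, and take $s=\lfloor\log_R(\rho g^k)\rfloor$ in Lemma~\ref{lem:code}.
Start with levels $0,\dots,L-1$ holding arbitrary points of $\rho\,\mathcal C$, and level $L$ holding zero.
Perform $k$ groups of $L$ rounds, using in group $j$ the map $\Psi$ for the dilate $\rho g^{j-1}\mathcal C$.
Every stored vector is multiplied by $g^k$.
So distinct initial states end at $\infty$-distance at least $\rho g^kR^{-s}\ge1$.

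There are finitely many initial states and operations, and all operations are continuous.
For small $\epsilon$, the admissible flows of Step 3 therefore keep these distances at least $1/2$ and the total duration below $T$.
Use the idle field for the remaining time.
The number of initial states is
\[
 |\mathcal C|^L\ge R^{(1-\eta)Ms}\ge(\rho g^k/R)^{(1-\eta)M}.
\]
If $\rho g^k<1$, a single solution already exceeds the last expression.
Since $k\ge T/(L\delta)-1$, inequality \eqref{eq:g} shows that this expression is at least $c(\rho)e^{(1-3\eta)M\Lambda T}$ for some $c(\rho)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The last inequality follows from Theorem~\ref{thm:upper}(a), since $H(A,N\bn)=NH(A,\bn)$.

For the first, let $k$ attain the maximum in \eqref{eq:dual}.
Let $C$ now range over the strongly connected components of the graph of $A$ restricted to $\{i:k_i>0\}$.
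Put
\[
 k_C=\sum_{i\in C}k_i,\qquad H_C=\inf_{r>0}\sum_{i\in C}k_i(A_Cr)_i/r_i .
\]
Scale near-minimizers on the components by widely separated factors, in a topological order, and make $r_j$ smaller still when $k_j=0$.
All terms $k_ia_{ij}r_j/r_i$ that are not internal to a component then tend to zero.
Hence $H(A,\bn)\le\sum_CH_C$.

For each $C$ with $H_C>0$, apply Lemma~\ref{lem:key} to $A_C$ with $q_i=k_i/k_C$ and $\Lambda=H_C/k_C$.
Let $M_C$ be the resulting constant, and take the product of $\lfloor Nk_C/((1+\eta)M_C)\rfloor$ copies.
This uses at most $Nk_i\le Nn_i$ dimensions in subsystem $i\in C$.
Combine the components and fill the unused dimensions with idle coordinates.
The resulting attainable rate in dimensions $N\bn$ is at least
\[
 \frac{1-3\eta}{1+\eta}\,NH(A,\bn)-O(1)\qquad(N\to\infty).
\]
Apply Lemma~\ref{lem:concat}, and let $N\to\infty$ and then $\eta\to0$.
\end{proof}

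\begin{proof}[Proof of Corollary~\ref{cor:balanced}]
Write $\alpha=\alpha(A)$.
If $n_i=nv_iw_i$ for all $i$, then the function $\sum_in_i(Ar)_i/r_i$, which is convex in $\log r$, is stationary at $r=v$.
Its minimum is thus $n\alpha$, so $H\ge n\alpha$ by \eqref{eq:dual}.
Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} give the limit.

Otherwise, use Lemma~\ref{lem:sched} with the empty schedule and $r_i=n_i/(nw_i)$.
By the Perron--Frobenius theorem, $e^{-\alpha\tau}e^{A\tau}r\to v\,w^\top r=v$.
Hence
\[
 \tau\sup_N\frac{\bar h(A,N\bn)}N\le n\alpha\tau+\sum_in_i\log\frac{nv_iw_i}{n_i}+o(1)\qquad(\tau\to\infty).
\]
The sum is negative by strict concavity of the logarithm, so a large $\tau$ gives the claim.
\end{proof}

\section{Conclusion}\label{sec:end}
The entropy of an interconnection with comparison matrix $A$ is controlled by the least dimension-weighted diagonal damping $H$ that makes the spectral abscissa of $A$ nonpositive.
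It is always at most $(\log8)H$, and it is at most $H$ for $L_1$-norms or equicontinuous Jacobians.
With suitable norms, $H$ is asymptotically reached as the dimensions grow proportionally.

Two questions remain open.
We do not know whether the factor $\log8$ can be replaced by $1$ for all norms, which would turn Theorem~\ref{thm:lower} into an exact formula.
We have also not determined the worst case for fixed small dimensions or for Euclidean local norms, except for cascades.

\appendix
\section{Proofs of technical results}
\subsection{Proof of Proposition~\ref{prop:dual}}\label{apx:dual}
For $r>0$, the vector $d_i=((Ar)_i/r_i)_+$ is feasible in \eqref{eq:H} by \eqref{eq:CW}.
Conversely, for feasible $d$ and $\eta>0$, formula \eqref{eq:CW} gives $r>0$ with $(Ar)_i/r_i\le d_i+\eta$ for all $i$.
This proves the first equality.

Each function $(Ar)_i/r_i=a_{ii}+\sum_{j\ne i}a_{ij}e^{\log r_j-\log r_i}$ is continuous and convex in $\log r$.
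The first objective is the maximum of $\sum_ik_i(Ar)_i/r_i$ over the compact convex set $0\le k\le\bn$, and this sum is linear in $k$.
Sion's minimax theorem \cite{Sion} gives the second equality.
The maximum is attained because an infimum of continuous functions is upper semicontinuous. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}\label{apx:thin}
Let $\mathcal B$ be the closed unit ball and $U=\bigcup_a(x^a+\frac{\rho'}2\mathcal B)$.
Then $U-U\subset(\rho+\rho')\mathcal B$, and the Brunn--Minkowski inequality gives $2^k\vol U\le(\rho+\rho')^k\vol\mathcal B$.
A uniform random point of $U$ thus lies in each ball $x^a+\frac{\rho'}2\mathcal B$ with probability at least $(1+\rho/\rho')^{-k}$.
So some point lies in at least this fraction of the balls, and their centers prove (a).

By (a), at most $(2j+3)^kM$ members lie within distance $j+1$ of $v$.
Summing over the shells $j\le\|x^a-v\|<j+1$ proves (b). \qed

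\subsection{Proof of Lemma~\ref{lem:pair}}\label{apx:pair}
Let $Z$ be a standard Gaussian vector in $\R^n$.
Differentiating $e^{-y^\top y/2}=\Ex\,e^{\mathrm iZ^\top y}$ twice and summing over pairs gives
\[
 \sum(\tr G-y^\top Gy)\,e^{-y^\top y/2}
 =\Ex\Big[Z^\top GZ\,\Big|\sum_ae^{\mathrm iZ^\top x^a}\Big|^2\Big]\ge0 .
\]
This is (a).

For (b), let $D_\theta$ multiply block $i$ by $\theta>0$ and fix the other blocks.
Consider the class of functions $\phi$ for which $\theta\mapsto\theta^{n_i}\sum\phi(D_\theta y)$ is nondecreasing.
It is closed under mixtures and pointwise limits.
It contains $e^{-y^\top Qy/2}$ for every block-diagonal $Q\succeq0$.
Indeed, the derivative in $\theta$ is nonnegative by (a), applied to the points $Q^{1/2}D_\theta x^a$ with $G$ the projection onto block $i$.

For a standard Gaussian scalar $\zeta$, the characteristic function of the Cauchy law gives $e^{-|t|}=\Ex\,e^{-t^2/(2\zeta^2)}$.
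So every function $\exp(-\sum_j\sum_l|u_{jl}^\top y_j|)$ is a mixture of the Gaussians above.
Passing to the limit, $e^{-\|y\|}$ belongs to the class.
Differentiation at $\theta=1$ gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:code}}\label{apx:code}
Put $\theta=\eta/2$.
Choose an integer $Q\ge2$ with $Q^{1-\theta}/2\ge(2Q)^{1-\eta}$, and put $R=2Q$ and $\kappa=\theta/R$.
Let $\mathcal C_0\subset\{0,\dots,Q-1\}^\nu$ be a maximal set whose words differ pairwise in at least $\theta\nu$ positions.
At most $2^\nu Q^{\theta\nu}$ words differ from a given word in fewer positions.
Maximality therefore gives $|\mathcal C_0|\ge R^{(1-\eta)\nu}$.

Define
\[
 \mathcal C=\Big\{2\sum_{j=1}^sR^{-j}z^j:\ z^1,\dots,z^s\in\mathcal C_0\Big\}.
\]
Since $2(Q-1)\le R-1$, the terms with index greater than $j$ contribute between $0$ and $R^{-j}$ to each coordinate.
In particular $\mathcal C\subset[0,1]^\nu$.
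If two sequences of words first differ at index $j$, their sums differ by at most $R^{1-j}$ in every coordinate, and by at least $R^{-j}$ in at least $\theta\nu$ coordinates.
This gives $|\mathcal C|=|\mathcal C_0|^s$ and both inequalities. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}\label{apx:walk}
Since $A$ is irreducible and $q>0$, all ratios $r_j/r_i$ are bounded on sublevel sets of the function defining $\Lambda$.
So a minimizer $r$ exists.
Stationarity says that
\[
 \sum_{j\ne i}q_ia_{ij}r_j/r_i=\sum_{j\ne i}q_ja_{ji}r_i/r_j\qquad\text{for all }i .
\]
Thus $q$ is the unique stationary law of the Markov generator with off-diagonal rates $a_{ij}r_j/r_i$.

Let $P_{ij}=b_{ij}r_j/(Br)_i$.
This stochastic matrix is irreducible and has positive diagonal.
Let $\pi$ be its stationary law.
As $\delta\to0$, the matrix $(P-I)/\delta$ tends to the generator above, so $\pi\to q$.
We may therefore fix $\delta$ such that
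\begin{equation}\label{eq:delta}
 \sum_i\pi_i\log\frac{(Br)_i}{r_i}>(1-\eta)\Lambda\delta,\qquad
 \pi_i(2-P_{ii})<(1+\eta)q_i\quad\text{for all }i .
\end{equation}

Run the chain $Y_0=1,Y_1,\dots,Y_L$ with transition matrix $P$, and set $\gamma_l=Y_{L-l}$.
For a closed walk, telescoping gives
\[
 \omega(\gamma)=\Pr(\gamma)\prod_{l=1}^L\frac{(Br)_{\gamma_l}}{r_{\gamma_l}} .
\]
As $L\to\infty$, we have $\Pr(Y_L=1)\to\pi_1>0$, and the frequency of each transition $i\to j$ of $Y$ tends in probability to $\pi_iP_{ij}$.
Hence there is a tolerance tending to zero such that, for large $L$, the closed walks with all frequencies within that tolerance have total probability at least $\pi_1/2$.

Group these walks by their tables of transition counts.
There are at most $(L+1)^{m^2}$ groups.
Let $\Gamma$ be a most probable one, so that $\Pr(\Gamma)=e^{-o(L)}$.
Its walks have a common weight $W>0$, and
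\[
 \log(|\Gamma|W)=L\sum_i\pi_i\log\frac{(Br)_i}{r_i}+o(L).
\]
Each of them has $L\pi_i(2-P_{ii})+o(L)$ steps that begin or end at $i$.
For large $L$, both claims follow from the strict inequalities \eqref{eq:delta}. \qed

\end{document}
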